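# Generating and testing the solutions of a bilevel matroid problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A leader pays for raising the weights of a follower, who then selects a maximum weight base of a matroid on $n$ elements. Fanghänel showed that local optimality of a given decision of the leader can be tested with $\mathcal O(n^2)$ calls of an independence oracle. We strengthen this theorem in three ways for the optimistic version of the problem. First, all local solutions can be generated in incremental polynomial time, and with polynomial delay for graphic and partition matroids. Hence a global solution is found in time polynomial in $n$ and the number of local solutions. Second, a single point can be tested with $\mathcal O(n\log\log n)$ calls. This order is best possible among tests that justify each raised weight by a bounded number of oracle answers. Third, consider a minor-closed class of matroids given by matrices over a fixed finite field. A global solution can be computed in polynomial time if the class has bounded branch-width, and computing one is NP-hard otherwise.

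**Keywords** Bilevel programming · Matroids · Enumeration · Oracle complexity · Branch-width

## 1 Introduction

In a bilevel program a leader fixes some data of an optimization problem, a follower solves this problem, and the payoff of the leader depends on the answer. This payoff is in general neither concave nor continuous, and it may have many local maxima. The theory is described by Dempe (2002). Already for linear bilevel programs it is NP-hard to recognize a local solution (Vicente et al. 1994).

Fanghänel (2011) studied a model in which recognition is easy. The follower chooses a maximum weight base of a matroid with $n$ elements, and the leader may raise the weights at a linear cost. The main theorem of that paper tests local optimality in time $\mathcal O(\gamma n^2)$, where $\gamma$ is the time of one independence test. It decides about one given point. There is a candidate point for every base, so trying all candidates may take exponential time even if only one of them passes.

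We know of no later improvement of this theorem. In related models the leader selects or deletes elements (Buchheim et al. 2020; Weninger and Fukasawa 2024), sets prices (Cardinal et al. 2013), or changes the weights so that the optimal bases satisfy prescribed conditions (Bérczi et al. 2025). Jukna and Seiwert (2020) describe how optimal bases react to changes of the weights, and Aprile and Ronco (2026) count the independence tests needed to find the components of a matroid. The binary search for exchange pairs of Nguyễn (2019) and Chakrabarty et al. (2019) readily gives a local optimality test with $\mathcal O(n\log n)$ oracle calls. We take this as the bound to be improved.

All our results concern optimistic solutions. After the formulation of the problem, we show in Sects. 3 and 4 that the local solutions correspond one-to-one to the runs of a greedy algorithm that may replace an element by the rest of a circuit. Together with the circuit generation of Khachiyan et al. (2005), this lists all local solutions in incremental polynomial time for every matroid.

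In Sect. 5 we test a single point with at most $n\log_2\log_2 n+7n$ oracle calls. We prove a lower bound of the same order for tests that return short certificates. For tests that only answer yes or no, our lower bound is linear. Finally, we determine the minor-closed classes over a fixed finite field for which a global solution can be computed in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$.

## 2 Mathematical formulation of the problem

Let $M=(E,\mathcal I)$ be a matroid with $n=|E|\ge2$, set of bases $\mathcal B$ and closure operator $\operatorname{cl}$. We write $M/B$ for contraction, $M|X$ for restriction, $X+e$ and $X-e$ for adding and removing an element, and $\chi_X$ for the incidence vector of $X$. The symbol $\log$ denotes the binary logarithm. Unless a representation is mentioned, $M$ is given by an independence oracle. Oracle calls and arithmetic operations count as single steps in statements about polynomial time.

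We are given weights $w^L\in\mathbb R^E$ of the leader, positive weights $w^F$ of the follower, and positive costs $c$. For a decision $x\in\mathbb R^E_+$ of the leader put
$$u=w^F+x,\qquad T=\{e\in E:x_e>0\}.$$
Let $\Psi(x)$ be the set of bases of maximum $u$-weight, and let $\Psi_o(x)$ consist of those members of $\Psi(x)$ that have maximum $w^L$-weight. The leader maximizes
$$\phi_o(x)=\max_{I\in\Psi(x)}w^L(I)-c^\top x$$
over $\mathbb R^E_+$. We call the local and global maximizers *local* and *global solutions*.

In the pessimistic version the inner maximum is replaced by a minimum. There only $x=\mathbf 0$ can be locally optimal, and two runs of the greedy algorithm decide whether it is (Fanghänel 2011, Theorems 5 and 6). So we do not consider that version further.

For $I\in\mathcal B$ and $e\in I$ let
$$K(I,e)=\{q\in E:I-e+q\in\mathcal B\}=E\setminus\operatorname{cl}(I-e)$$
be the fundamental cocircuit. It meets $I$ only in $e$. We use two standard facts (see Schrijver 2003).

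(F1) For a linear order of $E$, the greedy algorithm returns the unique base $I$ in which every $e\in I$ is the first element of $K(I,e)$. This base has maximum weight for all weights that are nonincreasing along the order.

(F2) For $I,J\in\mathcal B$ and $e\in I\setminus J$ there is $q\in J\setminus I$ such that $I-e+q$ and $J-q+e$ are bases. If $I,J\in\Psi(x)$, it follows that $u_q=u_e$.

Fix a linear order $\prec$ that sorts $E$ by decreasing $w^F$ and, in case of ties, by decreasing $w^L$. Let $f_I(e)$ be the first element of $K(I,e)$ in this order. Define
$$\bar x^I_e=w^F_{f_I(e)}-w^F_e\quad(e\in I),\qquad \bar x^I_e=0\quad(e\notin I).$$

**Lemma 1** (Fanghänel 2011, Corollary 3) *The vector $\bar x^I$ is the componentwise smallest $x\ge\mathbf 0$ with $I\in\Psi(x)$.*

In particular a global solution exists, and
$$\max_{x\ge\mathbf 0}\phi_o(x)=\max_{I\in\mathcal B}\bigl(w^L(I)-c^\top\bar x^I\bigr).\tag{1}$$

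## 3 The local solutions

For $x\ge\mathbf 0$ we define a second order $\prec_x$. It sorts by decreasing $u$, then by decreasing $w^L$, then puts elements outside $T$ before elements of $T$, and finally follows $\prec$. On $E\setminus T$ the two orders agree.

Let $I_x$ be the greedy base for $\prec_x$. By (F1) it has maximum weight for $u+\varepsilon w^L-\varepsilon^2\chi_T$ for all small $\varepsilon>0$. Therefore $I_x\in\Psi_o(x)$, and no member of $\Psi_o(x)$ has fewer elements in $T$.

The next lemma is a variant of Theorem 7 of Fanghänel (2011). We give a direct proof.

**Lemma 2** *The following statements are equivalent.*

1. *The point $x$ is a local solution.*
2. *$T\subseteq I_x$, and each $e\in T$ is avoided by some base in $\Psi(x)$.*
3. *$T\subseteq I_x$, and for each $e\in T$ there is $q\in K(I_x,e)-e$ with $u_q=u_e$.*

*Proof* Statements 2 and 3 are equivalent by (F2).

Suppose that statement 2 fails. If $e\in T\setminus I_x$, then $I_x$ remains optimal for the follower when $x_e$ is lowered. If $e\in T$ lies in all members of $\Psi(x)$, then a small decrease of $x_e$ does not change $\Psi(x)$. In both cases $\phi_o$ increases, so $x$ is not a local solution.

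Now assume statement 2. Then all members of $\Psi_o(x)$ contain $T$. Let $y\ge\mathbf 0$ be close to $x$, so that $\Psi(y)\subseteq\Psi(x)$, and let $J\in\Psi_o(y)$. If $J\notin\Psi_o(x)$, then $w^L(J)$ is smaller than $w^L(I_x)$ by at least a fixed positive amount. Hence $\phi_o(y)<\phi_o(x)$ when $y$ is close enough.

If $J\in\Psi_o(x)$, then $T\subseteq J$. For $e\in T$, (F2) gives $q\notin J$ with $J-e+q\in\mathcal B$ and $u_q=u_e$. Since $J\in\Psi(y)$ and $x_q=0$, we obtain
$$w^F_e+y_e\ge w^F_q+y_q\ge u_q=w^F_e+x_e.$$
Thus $y\ge x$, and $\phi_o(y)\le\phi_o(x)$. □

For $q\in E$ let
$$D(q)=\{e\in E:\ w^F_e<w^F_q,\ w^L_e>w^L_q\}.$$
These are the elements that the follower values less and the leader values more than $q$.

**Definition 1** A base $I$ is *admissible* if every $e\in I$ satisfies
$$f_I(e)=e\quad\text{or}\quad e\in D(f_I(e)).\tag{2}$$

The first alternative in (2) says that $e$ is internally active in the sense of Tutte (1954).

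**Theorem 1** *The map $I\mapsto\bar x^I$ is a bijection from the admissible bases onto the local solutions. Its inverse is $x\mapsto I_x$.*

*Proof* Let $I$ be admissible and $x=\bar x^I$. Then $T=\{e\in I:f_I(e)\ne e\}$. For $e\in I$, the set $K(I,e)-e$ is disjoint from $T$. If $e\notin T$, then $e$ is first in $K(I,e)$ for $\prec$ and hence for $\prec_x$. If $e\in T$ and $q=f_I(e)$, then $q$ is first in $K(I,e)-e$ for both orders. Moreover $u_e=u_q$ and $w^L_e>w^L_q$, so $e\prec_xq$. By (F1) we get $I=I_x$. Statement 3 of Lemma 2 holds with $q=f_I(e)$, so $x$ is a local solution.

Conversely, let $x$ be a local solution and $I=I_x$. Then $T\subseteq I$. If $e\in I\setminus T$, the two orders agree on $K(I,e)$. Hence $f_I(e)=e$ and $\bar x^I_e=0=x_e$.

If $e\in T$, Lemma 2 gives an element of $K(I,e)-e$ whose $w^F$-weight is $u_e>w^F_e$. Therefore $q=f_I(e)$ differs from $e$ and satisfies $u_q=w^F_q\ge u_e$. By (F1) we have $e\prec_xq$. Since $e\in T$ and $q\notin T$, this forces $w^F_q=u_e$ and $w^L_e>w^L_q$. Thus $e\in D(q)$ and $x_e=\bar x^I_e$. So $I$ is admissible and $x=\bar x^I$. □

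## 4 Generating the local solutions

The greedy algorithm repeatedly takes the first element $q$ that is not yet spanned. We now allow it to span $q$ with elements of $D(q)$ instead. The following recursive procedure is started with $B=\emptyset$.

**Algorithm 1** (All local solutions)

1. *If $B$ is a base, output $\bar x^B$ and return.*
2. *Let $q$ be the first element of $E\setminus\operatorname{cl}(B)$ with respect to $\prec$.*
3. *Call the procedure for $B+q$.*
4. *For every set $C\subseteq D(q)\setminus B$ such that $C+q$ is a circuit of $M/B$, call the procedure for $B\cup C$.*

Since $q$ is not a loop of $M/B$, the sets $C$ in Step 4 are nonempty and independent in $M/B$. So the calls form a tree of depth at most $n$ whose nodes carry independent sets. By Step 3, every leaf of the tree is a base.

**Lemma 3** *Every admissible base occurs at exactly one leaf, and no other base occurs.*

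*Proof* Fix a base $I$ and a node $B\subsetneq I$. Let $q$ be as in Step 2, and put
$$C=\{e\in I\setminus B:\ q\in K(I,e)\}.$$
If $q\in I$, then $C=\{q\}$. Otherwise $C+q$ is the unique circuit of $M/B$ in $(I\setminus B)+q$. In either case $B\cup C$ is the only possible child of $B$ that is contained in $I$.

Let $e\in C$. All elements preceding $q$ lie in $\operatorname{cl}(B)\subseteq\operatorname{cl}(I-e)$, so none of them belongs to $K(I,e)$. Hence $f_I(e)=q$. It follows that $B\cup C$ is a child of $B$ if and only if all elements of $C$ satisfy (2).

Thus the nodes contained in $I$ form a single path from the root. This path reaches $I$ if and only if all elements of $I$ satisfy (2). □

An algorithm generates a set in *incremental polynomial time* if, after $j$ outputs, it produces the next output or stops within a time polynomial in $n$ and $j$. It has *polynomial delay* if this time is polynomial in $n$ alone.

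**Theorem 2** (Khachiyan et al. 2005) *For a matroid given by an independence oracle, the circuits that contain a given element can be generated in incremental polynomial time.*

Now we can prove our main result.

**Theorem 3**

1. *For every matroid given by an independence oracle, the local solutions can be generated without repetition in incremental polynomial time.*
2. *For a minor-closed class of matroids, the local solutions of all instances can be generated with polynomial delay if and only if the circuits through a given element can.*
3. *For graphic matroids given by a graph, and for partition matroids given by their blocks and capacities, the local solutions can be generated with polynomial delay and in polynomial space.*

*Proof* By Theorem 1 and Lemma 3, Algorithm 1 outputs every local solution exactly once. Step 4 asks for the circuits through $q$ in the minor
$$(M/B)\,|\,\bigl((D(q)\setminus B)+q\bigr).$$
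An independence test in this minor takes one oracle call. At each node of the current path we keep a circuit generator, and we ask it for the next circuit only when the preceding subtree is finished.

Between two outputs, the search climbs up the path, obtains one new circuit, and descends by Step 3 to a leaf. This needs at most $n$ requests to generators and polynomial additional work. The same bound holds before the first and after the last output.

Every finished subtree has produced an output. So after $j$ outputs, each generator on the path has delivered at most $j$ circuits. Theorem 2 now gives statement 1. If the generators have polynomial delay, then so has Algorithm 1. If they use polynomial space, then so does Algorithm 1.

For the converse in statement 2, let $q$ be an element that is not a loop. Choose
$$w^F_q=2,\quad w^L_q=0,\qquad w^F_e=1,\quad w^L_e=\beta>0\quad(e\ne q).\tag{3}$$
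Then $D(q)=E-q$, and all other sets $D(e)$ are empty. The local solutions are $\mathbf 0$ and the vectors $\chi_C$ for which $C\subseteq E-q$ and $C+q$ is a circuit. Hence generating them generates the circuits through $q$.

In a graph, the circuits through an edge correspond to the other paths between its ends. They are generated with polynomial delay and space by extending a path only as long as the second end can still be reached (Read and Tarjan 1975). In a partition matroid, they are the subsets of a fixed size of one block that contain the given element. Both classes are closed under minors, and statement 3 follows. □

Every global solution is a local one. This gives the following consequence.

**Corollary 1** *Let $N$ be the number of local solutions. A global solution can be computed, and global optimality of a given point can be decided, in time polynomial in $n$ and $N$. For given $j$, one can decide whether $N>j$ in time polynomial in $n$ and $j$.*

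**Remarks**

1. A polynomial dependence on $N$ cannot be avoided in the oracle model, by an argument of the type used by Jensen and Korte (1982). Take the uniform matroid of rank $r\ge2$ on $2r$ elements, unit costs, and the weights (3) with $\beta=r-\frac12$. Then $N=1+\binom{2r-1}{r}$. Each nonzero local solution gains $\beta$ and costs $r$, so $\mathbf 0$ is a global solution. Declaring a single $r$-set through $q$ dependent gives another matroid, in which the gain $\beta$ is available at cost $r-1$. A deterministic test of global optimality must therefore query all $\binom{2r-1}{r-1}=N-1$ of these sets.
2. The proof of Lemma 2 uses only that the penalty $c^\top x$ is continuous and strictly increasing in each coordinate. Theorems 1 and 3, and Theorem 4 below, hold for every such penalty.

## 5 Optimality criteria

### 5.1 A faster test for local solutions

We verify statement 2 of Lemma 2 without looking for individual exchange pairs. Instead we exchange many elements at once, so that one base of $\Psi(x)$ avoids many elements of $T$. Put $h=\lceil\log n\rceil$.

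**Algorithm 2** (Test of a given point $x$)

1. *Compute $I=I_x$. If $T\not\subseteq I$, reject.*
2. *For each value $t$ of $u$ on $T$, call* Cover$(X_0,Z_0)$ *with $X_0=\{e\in T:u_e=t\}$ and $Z_0=\{q\notin I:u_q=t\}$.*
3. *If no call has rejected, accept.*

*The procedure* Cover$(X,Z)$ *consists of the following steps.*

(a) *Replace $Z$ by a maximal subset for which $(I\setminus X)\cup Z$ is independent. If now $Z=\emptyset$, reject.*

(b) *If $|X|>h|Z|$, split $X$ into parts $X_1,X_2$ whose sizes differ by at most one. Call* Cover$(X_1,Z)$ *and* Cover$(X_2,Z)$, *and return.*

(c) *Otherwise extend $(I\setminus X)\cup Z$ by elements of $X$ to a base $J$. Record $J$ for all elements of $X\setminus J$. If $X\cap J\neq\emptyset$, call* Cover$(X\cap J,Z)$.

**Theorem 4** *Algorithm 2 accepts if and only if $x$ is a local solution. In that case it provides, for each $e\in T$, a base in $\Psi(x)$ that avoids $e$. With $k=|T|$, the number of oracle calls is at most*
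$$2n+k\bigl(4+\lceil\log\log n\rceil\bigr)\le n\log\log n+7n.$$

*Proof* A rejection in Step 1 is correct by Lemma 2. Throughout the calls for one value $t$ we have
$$Z_0\subseteq\operatorname{cl}\bigl((I\setminus X)\cup Z\bigr).$$
Indeed, this holds initially, Step (a) does not change the closure, and passing to a subset of $X$ can only enlarge it. If $Z$ becomes empty, then $K(I,e)\cap Z_0=\emptyset$ for all $e\in X$. Since $X$ is nonempty, statement 3 of Lemma 2 fails, and the rejection is correct.

In Step (c) the base $J$ exists because $I\cup Z$ is spanning, and $|X\setminus J|=|Z|\ge1$. All elements of $X\cup Z$ have $u$-weight $t$, so $J\in\Psi(x)$. The set $X$ shrinks in each recursive call. If the algorithm accepts, then a base has been recorded for every $e\in T$, and statement 2 of Lemma 2 holds.

It remains to count the oracle calls. Step 1 takes $n$ calls. Step (a) is a greedy pass with one call per element of the incoming set $Z$. Its executions in the initial calls take at most $n-k$ oracle calls together, since their sets $Z_0$ are disjoint subsets of $E\setminus I$.

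We carry out Step (c) by binary splitting, as in group testing (Hwang 1972). Divide $X$ into at most $|Z|$ groups of size at most $h$. For each group in turn, test whether all its remaining elements can be added to the current independent set. If so, add them. If not, find by binary search the shortest prefix that cannot be added. Discard its last element, add the others, and continue with the rest of the group.

Exactly $|Z|$ elements are discarded. So there are at most $|Z|$ successful tests, $|Z|$ unsuccessful tests, and $|Z|$ binary searches with at most $\lceil\log h\rceil$ calls each. Together with the following Step (a), this gives at most $|Z|(3+\lceil\log h\rceil)$ calls. Each execution of Step (c) disposes of $|Z|$ elements of $T$. All executions therefore cost at most $k(3+\lceil\log h\rceil)$.

A split in Step (b) causes two executions of Step (a), with $2|Z|<2|X|/h$ calls in total. We charge $2/h$ to each element of $X$. Only sets with at least two elements are split, so an element takes part in at most $h$ splits. Thus the splits cost at most $2k$.

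Adding these numbers and using $\lceil\log h\rceil=\lceil\log\log n\rceil$ gives the bound. □

Apart from forming and testing the queried sets, the algorithm needs $\mathcal O(n\log n)$ operations if each $J$ is stored by its difference from $I$.

### 5.2 A lower bound

The factor $\log\log n$ is needed by every test that gives short reasons for its answer, whatever sets these reasons consist of.

**Definition 2** A *certificate of length $s$* for $x$ assigns to each $e\in T$ a list of at most $s$ subsets of $E$ with the following property. Every matroid on $E$ that agrees with $M$ on the independence of the listed sets has a base of maximum $u$-weight that avoids $e$.

Algorithm 2 yields a certificate of length two. If $J\in\Psi(x)$ avoids $e$, then $Y=\{q\in J:u_q\ge u_e\}$ is independent and $Y+e$ is dependent. In any matroid with these two properties, the greedy algorithm rejects $e$ when $e$ comes last among the elements of its weight.

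For the lower bound let $m=\lceil\sqrt n\rceil$, $k=n-m$ and $[m]=\{1,\dots,m\}$. Let $E=T\cup\{z_1,\dots,z_m\}$ with $|T|=k$, and let $x=\chi_T$. Put $w^F=w^L=1$ on $T$, and put $w^F=2$, $w^L=0$ on the elements $z_l$. Then $u$ is constant.

Given a colouring $\kappa:E\to[m]$ with $\kappa(z_l)=l$, define a partition matroid $M_\kappa$ by
$$Y\text{ is independent}\iff\kappa(E\setminus Y)=[m].$$
Its circuits are the colour classes. The set $T$ is the only member of $\Psi_o(x)$, and $T-e+z_{\kappa(e)}$ is a base for each $e\in T$. So $x$ is a local solution for every $\kappa$.

We colour the elements of $T$ independently, choosing colour $l$ with probability
$$\pi_l=\frac1{lH},\qquad\text{where } H=\sum_{j=1}^m\frac1j.$$

**Lemma 4** *Let $n$ be sufficiently large, and fix sets $X_e\subseteq E-e$ for $e\in T$. The event*
$$\kappa(X_e)=[m]\setminus\{\kappa(e)\}\quad\text{for all }e\in T\tag{4}$$
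*has probability at most $4^kH^{-k/12}$.*

*Proof* Let $\Gamma$ be the graph on $T$ in which $e$ and $e'$ are adjacent if $e'\in X_e$ or $e\in X_{e'}$. Under (4), each set $S_l=T\cap\kappa^{-1}(l)$ is stable in $\Gamma$.

We apply the procedure of Kleitman and Winston (1982) to each $S_l$. Start with $U_l=T$ and $F_l=\emptyset$. As long as $\Gamma[U_l]$ has a vertex of degree at least $4/\pi_l$, take the first such vertex $v$ in a fixed order and remove it from $U_l$. If $v\in S_l$, also put $v$ into $F_l$ and remove its neighbours from $U_l$.

At the end $|F_l|\le k\pi_l/4$ and $S_l\setminus F_l\subseteq U_l$, and all degrees in $\Gamma[U_l]$ are less than $4lH$. Running the procedure with $F_l$ in place of $S_l$ gives the same result. Hence the set $F=\bigcup_lF_l$, which has at most $k/4$ elements, and the restriction $\kappa|_F$ determine all sets $U_l$.

Put $\theta=H^{-1/3}$. Each $e\in T\setminus F$ lies in $U_{\kappa(e)}$. We call it *low* if
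$$\sum_{l\le\kappa(e),\ e\in U_l}\pi_l\le\theta.$$

*Case 1: at least $k/4$ elements are low.* Fix $F$, the colours on $F$, and a set $W\subseteq T\setminus F$ with $|W|\ge k/4$. The colours $l$ with $e\in U_l$ that make a given $e\in W$ low form a fixed set of probability at most $\theta$. The colours on $W$ are independent of each other and of those on $F$. We sum over the colourings of $F$, weighted with their probabilities, and over the at most $3^k$ pairs $(F,W)$. This bounds the probability of Case 1 by $3^k\theta^{k/4}=3^kH^{-k/12}$.

*Case 2: fewer than $k/4$ elements are low.* Then at least $k/2$ elements of $T\setminus F$ are not low. Put $R=\exp(\theta H/2-1)$, which exceeds $5$ for large $n$. The colours $l$ with $\kappa(e)/R<l\le\kappa(e)$ have total probability at most $(1+\ln R)/H=\theta/2$. Thus the sets
$$W_l=\{e\in U_l:\ \kappa(e)\ge Rl\}$$
satisfy $\sum_l\pi_l|W_l|\ge(k/2)(\theta/2)$. So $|W_l|\ge\theta k/4$ for some $l$.

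Now fix $l$ and a set $W\subseteq T$ with $|W|\ge\theta k/4$ such that all degrees in $\Gamma[W]$ are less than $4lH$. Condition on the colours outside $W$. For $e\in W$ this fixes the set $L_e=[m]\setminus\kappa(X_e\setminus W)$. Condition (4) requires
$$\kappa(e)\in L_e\qquad\text{and}\qquad|L_e|\le|X_e\cap W|+1\le5lH.$$
Each colour that is at least $Rl$ has probability at most $1/(RlH)$. Hence the probability that (4) holds and that $\kappa(e)\ge Rl$ for all $e\in W$ is at most $(5/R)^{\theta k/4}$.

There are at most $m2^k$ pairs $(l,W)$. So Case 2 has probability at most
$$m\,2^k(5/R)^{\theta k/4}=\exp\bigl(-kH^{1/3}/8+\mathcal O(k)\bigr),$$
which is at most $H^{-k/12}$ for large $n$. The two bounds add up to at most $4^kH^{-k/12}$. □

**Theorem 5** *Let $1\le s\le(\log n)^{1/24}$. Suppose that a possibly randomized algorithm makes at most $Q$ oracle calls on instances with $n$ elements. Suppose also that, whenever $x$ is a local solution, it outputs a certificate of length $s$ with probability at least $1/2$. Then*
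$$Q\ge\bigl(\tfrac1{24}-o(1)\bigr)\,n\log\log n.$$

*Proof* For $e\in T$ let $M^e_\kappa$ be the matroid in which $Y$ is independent if and only if $\kappa(E\setminus(Y+e))=[m]$. Its circuits are the colour classes with $e$ removed, so $e$ lies in all its bases. In a certificate for $M_\kappa$, the list of $e$ must therefore contain a set $Y_e$ on which the two matroids differ. This set is independent in $M_\kappa$ and dependent in $M^e_\kappa$. Hence the sets $X_e=E\setminus(Y_e+e)$ satisfy (4).

Fix the random choices of the algorithm. As only the matroid varies, there are at most $2^Q$ different outputs. For each of them there are at most $s^k$ ways to choose one set from every list. By Lemma 4, the output is a certificate with probability at most $2^Qs^k4^kH^{-k/12}$ over the choice of $\kappa$. Averaging over the random choices of the algorithm gives
$$Q\ge k\bigl(\tfrac1{12}\log H-\log s-2\bigr)-1.$$
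The claim follows from $k=(1-o(1))n$ and $\log H=\log\log n-\mathcal O(1)$. □

Theorem 5 does not cover tests that only answer yes or no. For deterministic tests of that kind we can show only that $n-1$ calls are needed. To see this, take $m=1$ in the construction. Then $M_\kappa$ and $M^e_\kappa$ differ only on the set $E-e$, so this set has to be queried for each of the $n-1$ elements $e\in T$.

### 5.3 Global solutions

Corollary 1 gives a polynomial time algorithm only if there are few local solutions. We now ask for classes of matroids in which a global solution can always be found in polynomial time.

Let $M$ be represented by vectors $a_e$, $e\in E$, over a finite field $\mathbb F$, and let $\langle X\rangle$ be the span of the vectors of $X$. Put $V_X=\langle X\rangle\cap\langle E\setminus X\rangle$. A *branch decomposition* is a binary tree of subsets of $E$ whose root is $E$, whose leaves are the singletons, and in which each inner node is the disjoint union of its two children. Its width is the largest dimension of $V_X$ at a node $X$. The *branch-width* of $M$ is the least possible width (the usual definition adds one). We use two published results.

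(F3) For fixed $\mathbb F$ and $b$, a decomposition of width at most $b$ can be found from the representation in polynomial time if one exists (Hliněný and Oum 2008).

(F4) For fixed $\mathbb F$ and a fixed planar graph, the $\mathbb F$-representable matroids that do not have its graphic matroid as a minor have bounded branch-width (Geelen et al. 2007).

**Theorem 6** *Let $\mathbb F$ be a fixed finite field, and let $\mathcal K$ be a class of $\mathbb F$-representable matroids that is closed under minors and isomorphism. Consider instances with rational data whose matroid belongs to $\mathcal K$ and is given by a matrix over $\mathbb F$.*

1. *If $\mathcal K$ has bounded branch-width, then a global solution can be computed, and global optimality can be tested, in polynomial time.*
2. *Otherwise it is NP-hard to compute a global solution.*

For the different problem of pricing the edges of a spanning tree, Cardinal et al. (2013) proved polynomial solvability for bounded treewidth and NP-hardness for planar graphs. We follow the same pattern, including a reduction from connected vertex cover. The use of subspaces of $V_X$ as states is standard (see Hliněný 2006).

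*Proof* 1. Let $t_1>\dots>t_p$ be the values of $w^F$. A *labelling* assigns to each $e\in E$ either $\lambda(e)=\infty$ or an index $\lambda(e)\le p$ with $t_{\lambda(e)}\ge w^F_e$. Put $I_i=\{e:\lambda(e)\le i\}$ and $I=I_p$. The labelling is *feasible* if $I$ is independent and each $q$ with $w^F_q=t_i$ lies in $\operatorname{cl}(I_i)$. Its value is
$$\sum_{e\in I}\bigl(w^L_e-c_e(t_{\lambda(e)}-w^F_e)\bigr).$$

Given a feasible labelling, let $x_e=t_{\lambda(e)}-w^F_e$ on $I$ and $x_e=0$ elsewhere. Then $I$ is a base, and each $q\notin I$ is spanned by elements of $I$ whose $u$-weight is at least $u_q$. So $I\in\Psi(x)$, and $\phi_o(x)$ is at least the value of the labelling.

Conversely, given a base $I$, choose $t_{\lambda(e)}=w^F_{f_I(e)}$ on $I$ and $\lambda=\infty$ elsewhere. Each $e\in I$ in the fundamental circuit of an element $q\notin I$ has $q\in K(I,e)$, and hence $t_{\lambda(e)}\ge w^F_q$. So this labelling is feasible, and its value is $w^L(I)-c^\top\bar x^I$. By (1), a best feasible labelling gives a global solution.

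Take a decomposition of constant width $b$ from (F3). For a labelling, a node $X$ and $i=1,\dots,p$ define
$$P_i(X)=\langle I_i\cap X\rangle\cap V_X,\qquad O_i(X)=\langle I_i\setminus X\rangle\cap V_X.$$
At the root, $O_i(E)=\{0\}$. At a leaf, $P_i(\{e\})$ equals $V_{\{e\}}$ if $\lambda(e)\le i$, and it equals $\{0\}$ otherwise. If $X$ has the children $X_1$ and $X_2$, in either order, then
$$P_i(X)=\bigl(P_i(X_1)+P_i(X_2)\bigr)\cap V_X,\qquad O_i(X_1)=\bigl(O_i(X)+P_i(X_2)\bigr)\cap V_{X_1}.\tag{5}$$
Both equations follow from one observation. Let $Y_1,Y_2,Y_3$ partition $E$, and let $v_1\in\langle Y_1\rangle$ and $v_2\in\langle Y_2\rangle$ with $v_1+v_2\in\langle Y_3\rangle$. Then $v_1\in V_{Y_1}$ and $v_2\in V_{Y_2}$. We apply this to the three sets $X_1$, $X_2$ and $E\setminus X$.

These rules determine the spaces $P_i$ from the leaves upwards, and then the spaces $O_i$ from the root downwards. The labelling is feasible if and only if the following conditions hold at each leaf $\{e\}$:

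- if $\lambda(e)\le p$, then $a_e\notin O_p(\{e\})$;
- if $\lambda(e)=\infty$ and $w^F_e=t_i$, then $a_e\in O_i(\{e\})$.

Call the two sequences $(P_i(X))_i$ and $(O_i(X))_i$ the state of $X$. An increasing sequence of subspaces of $V_X$ is described by $b$ vectors and the indices at which they enter. So a node has at most $(p|\mathbb F|^b)^{2b}$ possible states.

We have to choose a state for each node and a label for each leaf, subject to the above rules at the root and the leaves and to (5). Each constraint involves only a node and its children, and the objective is a sum over the leaves. For each node and state we compute, from the leaves upwards, the best value of a consistent choice in its subtree. This takes polynomial time and yields a best feasible labelling. A given point is tested by comparing its value with the optimum.

2. By (F4), $\mathcal K$ contains the graphic matroids of all planar graphs. It is NP-hard to find the least size $\tau$ of a vertex cover that induces a connected subgraph of a given connected planar graph $G$ (Garey and Johnson 1977).

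Let $G$ have $\mu\ge2$ edges. Subdivide each edge by a new vertex, called a terminal, and let $S$ be the resulting edge set. Around each old vertex, join consecutive terminals by new edges drawn inside the faces. These edges form a set $A$ that connects all terminals, and the graph remains planar. Its signed incidence matrix represents its matroid over $\mathbb F$. Take unit costs and
$$w^F=1,\ w^L=0\ \text{ on }S,\qquad w^F=2,\ w^L=-|S|-1\ \text{ on }A.$$

Let $I\subseteq S$ be a spanning tree and $e\in I$. Then $\bar x^I_e=1$ if both components of $I-e$ contain terminals, and $\bar x^I_e=0$ otherwise. Hence $I$ has value at least $-|S|$ in (1), whereas a tree that uses an edge of $A$ has a smaller value. Every tree in $S$ extends to a spanning tree in $S$. So the optimum in (1) is minus the least number of edges of a tree in $S$ that contains all terminals.

Such a tree with a given set $W$ of old vertices exists if and only if $W$ is a connected vertex cover of $G$. It has $\mu+|W|-1$ edges. Thus the optimum is $-(\mu+\tau-1)$, and a global solution reveals $\tau$. □

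### 5.4 An example

We use the weights and costs of Example 2 in Fanghänel (2011), namely
$$w^L=(1,-1,0,1,1,5,4),\qquad w^F=(4,4,2,2,2,1,1),\qquad c=(1,\dots,1).$$
The graph consists of two vertices joined by three internally disjoint paths with the edge sets $\{1,2,3\}$, $\{4\}$ and $\{5,6,7\}$. It has 15 spanning trees. We take the order $1,2,4,5,3,6,7$. Then $D(2)=\{3,4,5,6,7\}$, the sets $D(1)$, $D(3)$, $D(4)$ and $D(5)$ equal $\{6,7\}$, and $D(6)=D(7)=\emptyset$.

Algorithm 1 must take edge 1. It can then span edge 2 by $\{2\}$, by $\{3,4\}$ or by $\{3,5,6,7\}$. The third choice completes a base. In the first case edge 4 is taken next. In both of the first two cases, the algorithm then either takes edge 5 followed by edge 6, or spans edge 5 by $\{6,7\}$. So there are exactly five local solutions.

| Admissible base $I$ | $\bar x^I$ | $\phi_o(\bar x^I)$ |
|---|---|---|
| $\{1,2,4,5,6\}$ | $(0,0,0,0,0,0,0)$ | 7 |
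| $\{1,2,4,6,7\}$ | $(0,0,0,0,0,1,1)$ | 8 |
| $\{1,3,4,5,6\}$ | $(0,0,2,2,0,0,0)$ | 4 |
| $\{1,3,4,6,7\}$ | $(0,0,2,2,0,1,1)$ | 5 |
| $\{1,3,5,6,7\}$ | $(0,0,2,0,2,3,3)$ | 1 |

Since the list is complete, the second point is the unique global solution.

## 6 Conclusions

The local optimistic solutions of the bilevel matroid problem are the leaves of a search tree without dead ends. This allows us to generate them in incremental polynomial time for all matroids, and with polynomial delay for graphic and partition matroids. A single point can be tested with $\mathcal O(n\log\log n)$ oracle calls, and no test with certificates of bounded length has a smaller order. For minor-closed classes represented over a fixed finite field, global solutions are computable in polynomial time exactly when the branch-width is bounded, unless $\mathrm P=\mathrm{NP}$. It remains open whether a test that gives no certificate can work with $\mathcal O(n)$ calls.
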